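# Online Learning on Hypergraphs: Confidence Intervals and Near-Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many mistakes are needed to predict the labels of a weighted hypergraph, assuming only that the labeling has a small cut. We give a deterministic polynomial-time learner that, on every undirected hypergraph, is within a logarithmic factor of the best possible learner for a cut budget larger by a factor $1+\epsilon$. It allows any number of classes, an adversarial order and adversarial label noise, and it is not told the cut. For acyclic directed hypergraphs with two classes, we obtain the same guarantee without enlarging the budget.

The optimal number of mistakes can be polynomially smaller than every bound that is concave in the cut. Under the Exponential Time Hypothesis, it cannot be approximated efficiently within a polylogarithmic factor. Our learner approaches it without estimating it, by exploiting the fact that vertices arriving with wide confidence intervals form a shattered set.

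## 1. Introduction

Learning on a hypergraph $H=(V,E,w)$ rests on one assumption: the true labeling $y$ splits few hyperedges. We write $\mathrm{cut}(y)$ for the total weight of the hyperedges on which $y$ is not constant, and let $n=|V|$ and $m=|E|$.

Early methods (Zhou et al., 2006) amount to replacing each hyperedge by a clique or a star (Agarwal et al., 2006), which distorts the cut. This distortion was avoided in (Hein et al., 2013) by the potential

$$\Phi(f)=\frac12\sum_{e\in E}w_e\Big(\max_{u\in e}f_u-\min_{v\in e}f_v\Big)^2,$$

which equals $2\,\mathrm{cut}(f)$ for $f\in\{-1,+1\}^V$. In (Zhang et al., 2017), the potential was extended to directed hypergraphs. That work also introduced the *confidence interval* of a vertex, which is its range of values over all minimizers.

The evidence that these methods predict well is experimental. We study the question behind them: on a given hypergraph, how much does a small cut allow one to predict, and can an efficient algorithm achieve this?

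**The Benchmark.** Vertices arrive in an arbitrary order, and the learner predicts each label before seeing it. Let $r(y)$ be the number of rounds in which the revealed label disagrees with $y$. Consider the sequences for which some $y$ has $\mathrm{cut}(y)\le k$ and $r(y)\le r$. Let $\mathrm{OPT}(k,r)$ be the smallest expected number of mistakes that can be guaranteed on them, by a learner that knows $k$ and $r$, may randomize, and has unlimited time.

Let $d(k)$ be the VC dimension of the two-class labelings with cut at most $k$. Then $\mathrm{OPT}(k,r)\ge(d(k)+r)/2$ (Lemma 2.1). With two classes and no noise, the Halving algorithm (Littlestone, 1988) makes $O(d(k)\log n)$ mistakes, but it needs to count labelings. The general reduction to a consistency oracle in (Attias et al., 2025) uses $O(n^{d(k)+1})$ calls.

**Earlier Work.** Efficient online learners have been studied mainly for normal graphs.

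- The graph Perceptron has a mistake bound of the order of the cut times the resistance diameter (Herbster & Pontil, 2006).
- Laplacian methods can make $\Omega(\sqrt n)$ mistakes on very simple labelings. Embedding a connected unweighted graph in a path gives $O((1+k)\log n)$ (Herbster et al., 2008).
- On unweighted trees, the optimum is attained up to a constant factor (Cesa-Bianchi et al., 2009).
- On weighted graphs satisfying a connectivity condition, random spanning trees are optimal up to logarithmic factors in terms of the resistance-weighted cut (Cesa-Bianchi et al., 2013).

The bounds above can be computed from the graph, and are concave in their cut parameter. On hypergraphs, either property prevents a bound from being near-optimal. The following example shows this for concavity, and Section 6 treats computability.

**Example.** Consider data with $a\ge2$ categorical attributes, each taking $q$ values. Thus $V=[q]^a$, with one unit-weight hyperedge for each attribute value.

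Suppose $\mathrm{cut}(y)\le k<q$. Every attribute has an uncut hyperedge, and hyperedges of different attributes intersect. Hence all uncut hyperedges carry the same label. A vertex with another label has all its $a$ hyperedges cut, so there are at most $(k/a)^a$ such vertices. Splitting a shattered set evenly gives $d(k)\le2(k/a)^a+1$.

On the other hand, $d(aq)=n$. A concave mistake bound valid for all budgets is at least $n/2$ at budget $aq$, and so at least $kn^{1-1/a}/(2a)$ at budget $k$. For constant $a$ and $k>0$, this is polynomial in $n$, whereas our bound is $O(\log n)$.

**Our Contributions.** Below, polynomial time means polynomial in the encoding length of $H$, in $1/\epsilon$ and in the number of rounds.

**1. Near-Optimal Learning on Every Undirected Hypergraph.** Sections 3 and 4 prove our main result.

**Theorem 1.1** *For every $\epsilon\in(0,1]$, there is a deterministic polynomial-time learner with the following guarantee. On every weighted undirected hypergraph, for any number of classes, every sequence and every labeling $y$, its number of mistakes is*

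$$O\!\left(\frac{d\big((1+\epsilon)\,\mathrm{cut}(y)\big)\,\log(m+n)}{\epsilon^{2}}+\frac{r(y)}{\epsilon}\right).$$

*In particular, this is $O(\epsilon^{-2}\log(m+n))\cdot\mathrm{OPT}\big((1+\epsilon)\,\mathrm{cut}(y),\,r(y)\big)$.*

The hidden constant is absolute, so there is no loss from the sizes of the hyperedges or the range of the weights. A bound in terms of $d$ needs the logarithm: a path has $d(1)=2$, yet locating its cut edge forces $\Omega(\log n)$ mistakes.

**2. Exact Budget for Acyclic Directed Hypergraphs.** Directed hyperedges are meant to express causal relationships, and are acyclic when causes precede their effects. Section 5 proves the following through a version of Dilworth's theorem that tolerates cut edges.

**Theorem 1.2** *There is a deterministic polynomial-time learner that, on every weighted acyclic directed hypergraph, every two-class sequence and every labeling $y$, makes $O\big(d(\mathrm{cut}(y))\log(m+n)+r(y)\big)$ mistakes.*

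**3. The Optimum Is Hard to Estimate.** Section 6 shows that, under the Exponential Time Hypothesis, no efficiently computable mistake bound can be as strong as Theorem 1.1.

We do not settle directed hypergraphs with cycles, or whether the factor $1+\epsilon$ can be removed from Theorem 1.1.

**Origins of the Techniques.** Multiplying lengths along short paths is the method of (Garg & Könemann, 2007), and was used for online cut problems in (Alon et al., 2006). Our logarithmic potential is in the style of Winnow (Littlestone, 1988). Bounding one kind of mistake by a covering argument and another by a potential appears in (Herbster, 2008), for the fixed resistance metric. The VC dimension of small cuts in graphs was studied in (Kleinberg, 2004).

Our new step is to learn the metric while keeping its total cost close to the budget. Every packing that the learner meets is then a lower bound for all learners.

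## 2. Preliminaries

Weights are positive rationals, and $m\ge1$. A nonempty set $U\subseteq V$ contains the vertices that may be queried. Usually $U=V$, but hidden vertices are useful in reductions. The learner knows $H$ and $U$. In each round it receives some $u\in U$, predicts a class, and sees a label. Vertices may repeat.

A set $Q\subseteq U$ is *shattered at budget $k$* if every map $Q\to\{-1,+1\}$ extends to some $y\in\{-1,+1\}^V$ with $\mathrm{cut}(y)\le k$. We let $d(k)$ be the largest size of such a set. Constant labelings show that $d(k)\ge1$. This definition uses two classes even when the learning problem has more.

**Lemma 2.1 (Benchmark)** *We have $\mathrm{OPT}(k,r)\ge(d(k)+r)/2$. With two classes, $\mathrm{OPT}(k,0)\le d(k)\log_2(n+1)$.*

**Proof:** Present a largest shattered set with independent uniform labels in $\{-1,+1\}$. Then present any vertex $r$ more times, with fresh uniform labels. Some $y$ with cut at most $k$ agrees with the first $d(k)$ rounds, and each prediction is wrong with probability at least $1/2$.

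For the second claim, Sauer's lemma (Sauer, 1972) leaves at most $(n+1)^{d(k)}$ restrictions to $U$. Predicting with the majority of the consistent ones removes at least half of them at each mistake. ■

We remove unknown parameters with the following standard tool.

**Lemma 2.2 (Weighted Majority; Littlestone & Warmuth, 1994)** *Given $K$ deterministic learners, one can predict with at most $2.41(M+\log_2K)$ mistakes, where $M$ is the number made by the best of them.*

**Proof:** Give each learner weight one, predict the class with the largest total weight, and halve the weight of each learner that errs. When the combined prediction is wrong, at least half of the weight is wrong, whatever the number of classes. After $M'$ such rounds, $2^{-M}\le K(3/4)^{M'}$. ■

**Special Cases.** Theorem 1.1 also covers the following settings.

1. **Cardinality-Based Penalties.** With two classes, let a hyperedge with $i$ positive vertices pay $g(i)$, where $g$ is concave, $g(0)=0$ and $g(i)=g(|e|-i)$. Such a penalty is a nonnegative combination of the functions $\min\{i,|e|-i,b\}$ (Veldt et al., 2022). To represent one of them, join each $v\in e$ to a hidden copy by a unit edge, and put a hyperedge of weight $b$ on the copies. Minimizing over the hidden labels gives exactly this function.

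2. **Random Labeled Vertices.** Given $l$ independent labeled examples, run the learner on the first $t$, where $t$ is uniform in $\{0,\dots,l-1\}$. The expected error of the resulting predictor is the expected number of mistakes on $l$ examples, divided by $l$. This gives a guarantee in the usual semi-supervised setting, for every distribution.

**Challenges Ahead.**

- A large hyperedge cut in one place can make many vertices unpredictable, so mistakes cannot be charged to cut weight alone. In Section 3, we show how to recognize unpredictable vertices and bound their number by $d$.
- The function $d$ can grow very quickly. Accumulating edge lengths of total cost $k\log m$ would only give a bound in terms of $d(k\log m)$. In Section 4, we keep the cost near $k$ by working in epochs, and show that progress survives from one epoch to the next.

## 3. Confidence Interval for Online Learning

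In this section and the next, $H$ is undirected. A *path* from $u$ to $v$ is a sequence of distinct hyperedges such that the first contains $u$, the last contains $v$, and consecutive ones intersect. The empty path joins a vertex to itself.

Given lengths $\ell\in\mathbb R_{\ge0}^E$, let $\ell(P)=\sum_{e\in P}\ell_e$, and let $\mathrm{dist}_\ell$ be the shortest-path distance. The distance is infinite when no path exists, and so is the distance to the empty set. The *volume* of $\ell$ is

$$\mathrm{vol}(\ell)=\sum_{e\in E}w_e\ell_e.$$

Fix a parameter $\eta\in(0,1/5]$.

**Definition 3.1 (Wide Interval)** *For labeled vertices $Q=Q^+\cup Q^-$, let*

$$m_u=\max\{-1,\;1-2\,\mathrm{dist}_\ell(u,Q^+)\},\qquad M_u=\min\{1,\;-1+2\,\mathrm{dist}_\ell(u,Q^-)\}.$$

*The interval $[m_u,M_u]$ is wide if it contains $[-1+2\eta,\,1-2\eta]$, or equivalently, if $\mathrm{dist}_\ell(u,Q)\ge1-\eta$.*

For a particular $\ell$, these are the confidence intervals of (Zhang et al., 2017). Their Lemma 3.2 shows that each hyperedge has the same range $\Delta_e^*$ in all minimizers of $\Phi$. The minimizers are therefore the extensions $f\in[-1,1]^V$ of the labels whose range on each $e$ is at most $\Delta_e^*$. With $\ell=\Delta^*/2$, the formulas above are the smallest and largest such Lipschitz extensions (McShane, 1934).

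We will choose $\ell$ differently. Only the distance condition is used below, and it makes sense for any number of classes. If each vertex has a wide interval when it joins $Q$, and lengths only increase, then the following lemma applies to $Q$.

**Lemma 3.1 (Separated Vertices Are Shattered)** *If the vertices of $Q\subseteq U$ are pairwise at distance at least $\rho>0$, then $|Q|\le d(\mathrm{vol}(\ell)/\rho)$.*

**Proof:** Let $A\subseteq Q$ be the vertices that should be positive. If $A$ is empty, use a constant labeling. Otherwise, pick $\theta$ uniformly from $[0,\rho)$, and label $v$ positive exactly when $\mathrm{dist}_\ell(v,A)\le\theta$. This labeling is positive on $A$ and negative on $Q\setminus A$.

On a hyperedge $e$, the distances to $A$ are either all infinite or differ by at most $\ell_e$. Hence $e$ is cut with probability at most $\ell_e/\rho$, and some $\theta$ gives a cut of at most $\mathrm{vol}(\ell)/\rho$. ■

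### 3.1. Widening the Confidence Interval

An interval may be narrow only because of a very light edge, which is weak evidence about the label. We therefore try to widen the interval at a small cost before trusting it.

For a path $P$ and a number $0<\gamma\le\min_{e\in P}w_e$, to *stretch $\ell$ along $(P,\gamma)$* means to multiply $\ell_e$ by $1+\eta\gamma/w_e$ for each $e\in P$. This increases the volume by exactly

$$\eta\,\gamma\,\ell(P).\tag{1}$$

We call $\gamma$ the *mass* of the path. A minimum over the empty path is infinite.

**Algorithm 1** $\mathrm{Probe}(u,Q,\ell,\delta)$

1. Set $\ell'\leftarrow\ell$ and $g\leftarrow0$. Let $\mathcal P$ be an empty list.
2. While $g<\delta$ and $\mathrm{dist}_{\ell'}(u,Q)<1-\eta$:
   - Let $P$ be a shortest path under $\ell'$ from $u$ to $Q$, and record its endpoint in $Q$.
   - Set $\gamma\leftarrow\min\{\delta-g,\ \min_{e\in P}w_e\}$.
   - Stretch $\ell'$ along $(P,\gamma)$, append $(P,\gamma)$ to $\mathcal P$, and set $g\leftarrow g+\gamma$.
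3. If $g=\delta$, return "tied" and $\mathcal P$. Otherwise, return "free" and $\ell'$.

**Lemma 3.2 (Outcome of a Probe)**

*(a) If $u$ is free, then $\mathrm{dist}_{\ell'}(u,Q)\ge1-\eta$, $\ell'\ge\ell$, and $\mathrm{vol}(\ell')\le\mathrm{vol}(\ell)+\eta\delta$.*

*(b) If $u$ is tied, the masses in $\mathcal P$ sum to $\delta$. Suppose any lengths $p\le\ell$ are stretched along any sublist of $\mathcal P$, in order. Then each stretch $(P,\gamma)$ increases $\mathrm{vol}(p)$ by at most $\eta(1-\eta)\gamma$.*

**Proof:** Each path has length less than $1-\eta$ under $\ell'$ when it is found. Part (a) follows from (1) and the stopping condition.

For (b), all multipliers are at least one. Just before $p$ is stretched along $(P,\gamma)$, it is therefore at most the value that $\ell'$ had when $P$ was found. Thus $p(P)<1-\eta$, and (1) applies. ■

## 4. Multiplicative Method for Undirected Hypergraphs

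The learner takes a budget $k>0$ and an integer $D$, and works in epochs of $D$ mistakes. It keeps two length vectors.

- The *persistent* lengths $p$ are stretched only along paths whose endpoints received different labels.
- The *working* lengths $\ell$ also pay for widening intervals, and are discarded after each epoch.

The labeled vertices remembered during an epoch are called *anchors*. An anchor is retired after it has been contradicted often, which limits the harm done by a noisy label.

**Algorithm 2** Online Learning with Parameters $k$, $D$, $\eta$

Set $\delta\leftarrow k/D$ and $p_e\leftarrow k/(mw_e)$ for all $e$. Each epoch runs as follows.

1. Rescale $p$ so that $\mathrm{vol}(p)=k$. Set $\ell\leftarrow p$ and $Q\leftarrow\emptyset$.
2. Receive $u$ and run $\mathrm{Probe}(u,Q,\ell,\delta)$.
3. If $u$ is free, predict a fixed default class. If $u$ is tied, predict the class whose anchors receive the largest total mass in $\mathcal P$.
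4. Receive the label $b$. If the prediction was correct, change nothing and go to Step 2.
5. If $u$ is free, set $\ell\leftarrow\ell'$, and add $u$ to $Q$ as an anchor with label $b$ and load $0$.
6. If $u$ is tied, go through $\mathcal P$ in order. For each $(P,\gamma)$ ending at an anchor whose label is not $b$, stretch both $\ell$ and $p$ along $(P,\gamma)$, and add $\gamma$ to the load of that anchor. Call these paths *charged*. Then remove from $Q$ every anchor with load at least $4\delta$.
7. If the epoch now has $D$ mistakes, begin a new epoch. Otherwise, go to Step 2.

The next lemma is proved in Section 4.1.

**Lemma 4.1 (Mistake Bound for Fixed Parameters)** *Suppose $D\ge4\,d\big(\frac{1+\eta}{1-\eta}k\big)$. For every labeling $y$ with $\mathrm{cut}(y)\le k$, Algorithm 2 makes at most*

$$D+\frac{8D(1+\ln m)}{\eta^2}+\frac{40\,r(y)}{\eta}$$

*mistakes.*

### 4.1. Progress in an Epoch

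We always have $p\le\ell$, because they agree at the start of an epoch and every stretch of $p$ is also applied to $\ell$. Let $\Gamma$ denote the total mass of the paths charged in an epoch.

**Lemma 4.2 (A Complete Epoch Charges Much Mass)** *If $D\ge4\,d\big(\frac{1+\eta}{1-\eta}k\big)$, then every complete epoch has $\Gamma\ge k/4$.*

**Proof:** By Lemma 3.2, each mistake increases $\mathrm{vol}(\ell)$ by at most $\eta\delta$. Hence $\mathrm{vol}(\ell)\le k+D\eta\delta=(1+\eta)k$ throughout the epoch.

A new anchor is at distance at least $1-\eta$ from all current anchors, and $\ell$ only increases during the epoch. By Lemma 3.1, at every moment

$$|Q|\le d\Big(\frac{1+\eta}{1-\eta}k\Big)\le\frac D4.$$

The total load in the epoch is at most $D\delta$, so at most $D/4$ anchors are removed. Thus at most $D/2$ anchors are created, and at least $D/2$ mistakes occur on tied vertices.

In such a mistake, class $b$ receives no more mass than the predicted class, which is a different class. So $b$ receives at most $\delta/2$, and at least $\delta/2$ is charged. Therefore $\Gamma\ge(D/2)(\delta/2)=k/4$. ■

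Fix $y$ with $\mathrm{cut}(y)\le k$, and let $X$ be the set of hyperedges that it cuts. Define

$$\Lambda(p)=\sum_{e\in X}w_e\ln p_e.$$

Call a charged path *false* if it contains no hyperedge of $X$. Let $\Gamma_0$ denote the mass of the false paths in an epoch.

**Lemma 4.3 (Progress Survives Rescaling)** *Over an epoch and the rescaling that follows it, $\Lambda(p)$ increases by at least $\frac{\eta^2}{2}\Gamma-\eta\Gamma_0$.*

**Proof:** No stretch decreases $\Lambda$. If a charged path $(P,\gamma)$ contains some $e\in X$, its stretch increases $\Lambda$ by at least

$$w_e\ln(1+\eta\gamma/w_e)\ \ge\ \gamma\ln(1+\eta)\ \ge\ \gamma(\eta-\eta^2/2).$$

The first inequality uses $\gamma\le w_e$ and the concavity of the logarithm.

By Lemma 3.2(b), the volume $v$ of $p$ at the end of the epoch satisfies $k\le v\le k+\eta(1-\eta)\Gamma$. Rescaling therefore decreases $\Lambda$ by

$$\mathrm{cut}(y)\ln(v/k)\ \le\ v-k\ \le\ (\eta-\eta^2)\Gamma.$$

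The net increase is at least $(\eta-\eta^2/2)(\Gamma-\Gamma_0)-(\eta-\eta^2)\Gamma\ge\frac{\eta^2}{2}\Gamma-\eta\Gamma_0$. ■

**Proof of Lemma 4.1:** Call a round *noisy* if its label disagrees with $y$. A charged path involves two rounds with different labels: the current round, and the round that created its anchor. If neither is noisy, then $y$ differs at the endpoints, and the path contains a hyperedge of $X$. So every false path involves a noisy round.

A round with a tied vertex charges mass at most $\delta$. A round that creates an anchor is involved in mass at most $5\delta$, because the load is below $4\delta$ before its last increase. Hence the total false mass over all epochs is at most $5\delta\,r(y)$.

Every $e\in X$ has $w_e\le k$, so initially $p_e\ge1/m$ and $\Lambda\ge-k\ln m$. After every rescaling, $\Lambda\le\sum_{e\in X}w_ep_e\le k$. If $N$ epochs are completed, Lemmas 4.2 and 4.3 give

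$$N\cdot\frac{\eta^2k}{8}-5\eta\delta\,r(y)\ \le\ k(1+\ln m).$$

Since $\delta=k/D$, we obtain $N\le8(1+\ln m)/\eta^2+40\,r(y)/(\eta D)$. The number of mistakes is at most $D(N+1)$. ■

### 4.2. Running Time and Choice of Parameters

**Running Time.** Take $\eta$ to be the reciprocal of an integer. In every iteration of Probe except possibly the last, $\gamma=w_e$ for some $e\in P$. This hyperedge has $w_e\le\delta\le k$ and $\ell'_e<1$, and its length is multiplied by $1+\eta$.

Each rescaling divides $p$ by at most $1+\eta$. After $j$ epochs, every hyperedge with $w_e\le k$ thus has $\ell_e\ge p_e\ge(1+\eta)^{-j}/m$. Hence a probe needs $O\big(m(j+\eta^{-1}\log 2m)\big)$ shortest-path computations.

Each mass is either a weight, or $\delta$ minus a sum of weights. Up to a common normalization, each length is a product of polynomially many rationals of polynomial size. Exact arithmetic therefore takes polynomial time.

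**Proof of Theorem 1.1:** Let $\eta=1/\lceil5/\epsilon\rceil$, so that $(1+\eta)^2/(1-\eta)\le1+4\eta\le1+\epsilon$. Let $w_{\min}$ be the smallest weight. Run a copy of Algorithm 2 for every power of two $D\le8n$ and every budget

$$k\in\{w_{\min}/2\}\cup\big\{w_e(1+\eta)^i:\ e\in E,\ 0\le i\le\lceil\log_{1+\eta}m\rceil\big\}.$$

Combine the copies by Lemma 2.2. Their number $K$ is polynomial, and $\log K=O(\log((m+n)/\epsilon))$.

Fix any $y$. If $\mathrm{cut}(y)>0$ and $e$ is its heaviest cut hyperedge, then $w_e\le\mathrm{cut}(y)\le mw_e$. Hence some listed budget satisfies $\mathrm{cut}(y)\le k\le(1+\eta)\,\mathrm{cut}(y)$. If $\mathrm{cut}(y)=0$, take $k=w_{\min}/2$. Then $\frac{1+\eta}{1-\eta}k<w_{\min}$, which does not pay for any hyperedge. In both cases,

$$d^*:=d\Big(\frac{1+\eta}{1-\eta}k\Big)\le d\big((1+\epsilon)\,\mathrm{cut}(y)\big).$$

Some listed $D$ satisfies $4d^*\le D<8d^*$. Lemma 4.1 for this copy and Lemma 2.2 give the stated bound. The comparison with $\mathrm{OPT}$ follows from Lemma 2.1. ■

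## 5. Directed Hypergraph: The Acyclic Case

A directed hyperedge $e$ has a tail set $T_e$ and a head set $H_e$ (Gallo et al., 1993). Following (Zhang et al., 2017), a labeling $y\in\{-1,+1\}^V$ cuts $e$ if some vertex of $T_e$ is positive and some vertex of $H_e$ is negative. We define $\mathrm{cut}$, $d$ and $\mathrm{OPT}$ accordingly, and Lemma 2.1 is unchanged.

The hypergraph is *acyclic* if $V$ can be ordered so that, for each $e$, all of $T_e$ precedes all of $H_e$. A directed path takes steps from a vertex of some $T_e$ to a vertex of $H_e$. An *antichain* is a set of vertices with no directed path from one to another.

At budget zero, the shattered sets are the antichains, and Dilworth's theorem (Dilworth, 1950) partitions $U$ into $d(0)$ chains. The next lemma gives a fractional version for every budget. For a sequence $P$ of vertices, let $\mathrm{ch}(y,P)$ be the number of consecutive pairs with different labels.

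**Lemma 5.1 (Chain Cover for a Cut Budget)** *Given an acyclic $H$ and $\lambda>0$, one can compute in polynomial time sequences $P$ of distinct vertices of $U$, with weights $\alpha_P>0$, such that $\sum_{P\ni u}\alpha_P=1$ for all $u\in U$. Moreover, if $k>0$ and $\lambda\ge(d(k)+1)/k$, then*

$$\sum_P\alpha_P\le d(k),\qquad\sum_P\alpha_P\,\mathrm{ch}(y,P)\le d(k)+2\lambda\,\mathrm{cut}(y)\quad\text{for all }y.$$

**Proof:** Write $d=d(k)$.

**(a) The Network.** For each $v\in V$, create arcs $s\to v^{\rm in}\to v^{\rm out}\to t$. The middle arc has lower bound $1$ if $v\in U$. For each $e$, create an arc $e^{\rm in}\to e^{\rm out}$ of capacity $\lambda w_e$. Add arcs $u^{\rm out}\to e^{\rm in}$ for $u\in T_e$, and $e^{\rm out}\to v^{\rm in}$ for $v\in H_e$. All other lower bounds are zero, and all other capacities are infinite.

This network is acyclic and has a feasible flow. We compute a feasible $s$–$t$ flow of minimum value.

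By the min-flow max-cut theorem (Ford & Fulkerson, 1962), there is a node set $Z$, containing $s$ but not $t$, for which this value equals the sum of lower bounds on arcs leaving $Z$ minus the sum of capacities on arcs entering $Z$. No infinite arc enters $Z$. Let

$$Q=\{v\in U:v^{\rm in}\in Z,\ v^{\rm out}\notin Z\},\qquad X=\{e:e^{\rm in}\notin Z,\ e^{\rm out}\in Z\}.$$

The value is $|Q|-\lambda w(X)$. A directed path from $u\in Q$ to another $v\in Q$ gives a network path from $u^{\rm out}\notin Z$ to $v^{\rm in}\in Z$, and so uses a hyperedge of $X$. Thus $Q$ is an antichain once $X$ is deleted.

**(b) Localizing the Cut.** In the acyclic order, form $b=\lfloor|Q|/(d+1)\rfloor$ disjoint blocks, each with $d+1$ consecutive elements of $Q$. For a block $B$, let $I_B$ be the interval of $V$ from its first element to its last. Let $X_B$ consist of those $e\in X$ for which both $T_e$ and $H_e$ meet $I_B$.

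The sets $X_B$ are disjoint. Indeed, a hyperedge in two of them would have a tail vertex in the later interval and a head vertex in the earlier one.

A directed path between two vertices of $B$ stays in $I_B$. Hence $B$ is an antichain once $X_B$ alone is deleted. For $A\subseteq B$, label positive exactly the vertices reachable from $A$ after this deletion, including $A$ itself. This labeling is positive on $A$, negative on $B\setminus A$, and cuts only hyperedges of $X_B$.

So $B$ is shattered at budget $w(X_B)$. Since $|B|>d$, we have $w(X_B)>k$. It follows that $w(X)\ge bk$, and the flow value is at most $|Q|-(d+1)b\le d$.

**(c) Counting Label Changes.** Decompose the flow into polynomially many weighted paths, and regard each as a sequence of vertices. A step from a positive vertex to a negative vertex uses a cut hyperedge. By the capacities, these steps have total weight at most $\lambda\,\mathrm{cut}(y)$. A sequence with $j$ such steps has at most $2j+1$ label changes, which gives the second inequality.

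Finally, delete the vertices outside $U$. If some $u\in U$ is covered with weight more than one, delete it from sequences until its coverage is exactly one, splitting at most one sequence into two weighted copies. Deletions do not increase the number of label changes. ■

### 5.1. Predicting Along the Chains

Prediction along paths goes back to (Herbster et al., 2008). We run Weighted Majority on each sequence and average the results.

**Algorithm 3** Online Learning with Parameter $\lambda$

1. Compute the weighted sequences of Lemma 5.1.
2. For each $P$, give each $z\in\{-1,+1\}^P$ a weight equal to its probability under the following Markov chain: the first label is uniform, and each step changes the label with probability $1/(n+1)$.
3. On receiving $u$, let $\pi_P(b)$ be the fraction of the weight on $P$ with $z_u=b$. Predict a class $b$ maximizing $\sum_{P\ni u}\alpha_P\pi_P(b)$.
4. After a mistake, for every $P\ni u$, halve the weight of each $z$ that disagrees with the revealed label at $u$.

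The weights keep a product form along each sequence, so Step 3 takes polynomial time by dynamic programming.

**Proof of Theorem 1.2:** Fix $y$. Let $k=\mathrm{cut}(y)$ if this is positive, and $k=w_{\min}/2$ otherwise. In both cases, $d:=d(k)=d(\mathrm{cut}(y))$. Suppose first that $(d+1)/k\le\lambda\le2(d+1)/k$.

Let $W_P$ be the total weight on $P$, and let $\Psi=\sum_P\alpha_P\ln W_P$. Initially $\Psi=0$. If a prediction $b$ is wrong, then $\Psi$ changes by

$$\sum_{P\ni u}\alpha_P\ln\big(1-\pi_P(b)/2\big)\ \le\ -\frac12\sum_{P\ni u}\alpha_P\pi_P(b)\ \le\ -\frac14.$$

The restriction of $y$ to $P$ has initial weight at least $e^{-2}(n+1)^{-\mathrm{ch}(y,P)}$. It is halved only in noisy rounds, and each such round affects sequences of total weight one. By Lemma 5.1,

$$\Psi\ \ge\ -2d-(d+2\lambda k)\ln(n+1)-r(y)\ln2.$$

As $d+2\lambda k\le5d+4\le9d$, the number of mistakes is at most $8d+36d\ln(n+1)+3r(y)$.

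To remove the parameter, run a copy for every $\lambda=2^i/w_e$ with $e\in E$ and $-\lceil\log_2m\rceil\le i\le\lceil\log_2(2n+2)\rceil$. Some $e$ satisfies $w_e/2\le k\le mw_e$, so one copy has $\lambda$ in the required range. Lemma 2.2 completes the proof. ■

## 6. Comparing with Computable Mistake Bounds

Algorithm 2 uses only the shattered sets that the input sequence reveals. The next result shows that its guarantee could not have come from a bound computed in advance.

For a normal graph $G$, let $\mathrm{DS}(k)$ be the largest number of edges induced by at most $k$ vertices. We use the following theorem of (Manurangsi, 2017). Under the Exponential Time Hypothesis, there is a constant $c$ such that $\mathrm{DS}(k)$ cannot be approximated in polynomial time within a factor $N^{1/(\log\log N)^c}$ on $N$-vertex graphs.

**Theorem 6.1 (Hardness of Estimating the Optimum)** *Assume the Exponential Time Hypothesis, and fix a constant $C$. No polynomial-time algorithm, given an unweighted undirected hypergraph and a budget $k$, computes a number $B$ such that, for two classes,*

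$$\mathrm{OPT}(k,0)\ \le\ B\ \le\ C\log^C(m+n)\cdot\mathrm{OPT}(2k,0).$$

**Proof:** Let $G$ have at least one edge, and let $k\ge2$ be an integer. The vertices of $H$ are the edges of $G$, together with a root. For each vertex $x$ of $G$, form a hyperedge containing the root and all edges incident to $x$.

Given a labeling, let $S$ be the set of edges of $G$ labeled differently from the root. The cut equals the number of vertices of $G$ touched by $S$. Hence the edges induced by any $k$ vertices are shattered at budget $k$. Conversely, splitting a shattered set $Q$ evenly gives $\lfloor|Q|/2\rfloor\le\mathrm{DS}(k)$. Therefore

$$\mathrm{DS}(k)\le d(k)\le2\,\mathrm{DS}(k)+1.$$

Sampling $k$ out of at most $2k$ vertices retains each edge with probability at least $1/6$, so $\mathrm{DS}(2k)\le6\,\mathrm{DS}(k)$. By Lemma 2.1,

$$\tfrac12\mathrm{DS}(k)\ \le\ B\ \le\ 13\,C\log^C(m+n)\log_2(n+1)\cdot\mathrm{DS}(k).$$

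Thus $B$ would approximate $\mathrm{DS}(k)$ within a polylogarithmic factor, contradicting the cited theorem. ■
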